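# Finite termination conditions for primal-dual and relaxation methods in minimum cost flow problems with real data

Claude

*Autonomous unpublished manuscript*

Bertsekas showed that flow adjustment, price adjustment and dual ascent steps, taken in any order, solve a feasible minimum cost flow problem in finitely many steps, provided that the data and iterates are integer and a monotonicity assumption holds. We extend this theorem to real data, replacing integrality by weaker conditions on the price changes which his procedures satisfy automatically. Any combination of these procedures, including the relaxation method, therefore changes the prices only finitely often. It reaches an exact optimum if the flows are integer or the augmenting paths are shortest. We also show that, on a fixed graph and for arbitrary real flow bounds, these procedures make $O(1+\kappa)$ price changes. Here $\kappa$ is the largest initial reduced cost of a path divided by the smallest positive cost of a cycle. The linear dependence on $\kappa$ cannot be improved.

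*Key words:* Primal-Dual, Relaxation, Network Flow, Finite Termination, Real Data.

## 1. Introduction

Let a directed graph have $n$ nodes and $m$ arcs. Parallel arcs are allowed and loops are not. Each arc $e$ has a *real* cost $a_e$ and *real* flow bounds $l_e\le c_e$. The *deficit* $d_i$ of node $i$ under a flow vector $f$ is its outflow minus its inflow. We study the problem

$$\text{minimize }\sum_e a_ef_e\quad\text{subject to}\quad d_i=0\ \ \forall i,\qquad l_e\le f_e\le c_e\ \ \forall e. \tag{MCF}$$

Throughout, (MCF) is assumed feasible, and the trivial case $l=c$ is excluded.

Bertsekas [1] introduced a class of methods for (MCF) in which three kinds of steps may follow one another in any order. It contains the classical primal-dual method [7] and the relaxation method developed further in [4]. His main result [1, Proposition 2] is that these methods terminate when data and iterates are integer, provided that no separate ascent steps are used or that the dual value never decreases. The proof depends on progress being made in whole units.

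There are two established ways to do without integrality. One is to prescribe the steps closely. This is done in the classical primal-dual method (see [2, Chapter 3]), in Hassin's dual method [9], and in strongly polynomial algorithms [6, 12, 13]. The other is to introduce a tolerance in complementary slackness, which gives finite convergence to near optimality [3, 14, 15]. Some precaution is needed: with irrational data, arbitrary augmentations can continue forever [7], and so can the price changes of Egerváry's assignment method [10].

We show that for the price changes used in [1] neither remedy is necessary. In Section 2 we prove a termination theorem for real data that contains the theorem of [1] as a special case. In Section 3 we check that the procedures of [1] satisfy its conditions on prices as they stand. With noninteger flows, the only extra requirement is the shortest path rule of Edmonds and Karp [5]. In Section 4 we bound the number of price changes made by these procedures, with the best possible order of dependence on $\kappa$.

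To our knowledge neither the termination theorem nor the bound was previously known for an arbitrary order of steps. Both are statements about a whole class of methods. They do not improve the running time of the fastest algorithms for (MCF), such as the near-linear time algorithm for integer data in [16].

## 2. A class of primal-dual algorithms with real data

Paths and cycles are simple and may use arcs in either direction. Their *cost* is the total cost of the forward arcs minus that of the backward arcs. A single node is a path of cost zero.

Given a price vector $p$, the *reduced cost* of $e=(i,j)$ is $r_e(p)=a_e+p_j-p_i$. The arc is *balanced* if $r_e(p)=0$. By a *pair* we always mean a pair $(f,p)$ satisfying complementary slackness:

$$l\le f\le c,\qquad f_e=l_e\ \text{ if } r_e(p)>0,\qquad f_e=c_e\ \text{ if } r_e(p)<0 .$$

A pair with zero deficits is optimal. The dual functional is $q(p)=\sum_e\min\{l_er_e(p),c_er_e(p)\}$.

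Fix an optimal flow $f^*$. The dual gap $g(p)=\sum_ea_ef^*_e-q(p)$ can be written as

$$g(p)=\sum_e g_e(r_e(p)),\qquad g_e(r)=(f_e^*-l_e)\max\{r,0\}+(c_e-f_e^*)\max\{-r,0\}. \tag{1}$$

Since $\sum_er_e(y)f_e=\sum_ea_ef_e-\sum_id_iy_i$, every pair $(f,p)$ satisfies

$$g(y)\ge g(p)+\sum_i d_i(y_i-p_i)\qquad\forall y. \tag{2}$$

Each term of (1) is a convex function of a difference of two prices. Hence $g$ is convex and submodular (see [11]):

$$g(y\wedge y')+g(y\vee y')\le g(y)+g(y'), \tag{3}$$

where $\wedge$ and $\vee$ denote the componentwise minimum and maximum.

Put $W=\sum_e(c_e-l_e)$. Let $w$ be the least positive number among the $f^*_e-l_e$ and $c_e-f_e^*$. The total absolute deficit $\sum_i|d_i|$ of a pair is at most $2W$, because $f$ and $f-f^*$ have the same deficits.

The following steps are those of [1].

**Definition 1.** A passage from a pair $(f,p)$ to a pair $(\bar f,\bar p)$ is an *ascent step* if $q(\bar p)>q(p)$. It is an *adjustment step* if

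$$\bar d_i\ge d_i,\ \ \bar p_i\ge p_i\ \text{ when } d_i<0,\qquad\qquad \bar d_i\ge0,\ \ \bar p_i\le p_i\ \text{ when } d_i\ge0 .$$

An adjustment step is a *flow adjustment step* (FAS) if $\bar d_i>d_i$ for some $i$ with $d_i<0$. It is a *price adjustment step* (PAS) if $\bar p_i<p_i$ for some $i$ with $d_i>0$. Any step with $\bar p\ne p$ is called a *price change*.

We read condition (17) of [1] with $d_i>0$, as the proof there does. With $d_i\ge 0$, the price of an isolated node could be lowered forever.

**Prototype algorithm.** Start from any real pair. While some deficit is nonzero, carry out a FAS, a PAS or an ascent step.

**Assumption 1.** Only finitely many steps decrease $q$.

**Assumption 2.** There is a finite set $F\subset\mathbb R$ such that, for every step and every node $i$, we have $\bar p_i-p_j\in F+\mathbb Z$ for some node $j$.

**Assumption 3.** There is $\varepsilon>0$ such that every price change is a PAS, is an ascent step, or reduces the total absolute deficit by at least $\varepsilon$.

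*The hypotheses of [1] imply all three assumptions.* Integer prices give Assumption 2 with $F=\{0\}$. Integer flows give Assumption 3, since a FAS strictly reduces the total absolute deficit. For Assumption 1, the only case to check is that in which all steps are adjustment steps. Applying (2) to the new pair gives

$$q(\bar p)-q(p)\ge\sum_i\bar d_i(p_i-\bar p_i). \tag{4}$$

An adjustment step adds no node to the set $N^-=\{i\mid d_i<0\}$. If it leaves $N^-$ unchanged, every term in (4) is nonnegative. So at most $n$ steps decrease $q$.

**Definition 2.** An *augmenting path* is a path of balanced arcs from a node of negative deficit to a node $i$ of positive deficit, with $f_e<c_e$ on its forward arcs and $f_e>l_e$ on its backward arcs. An *augmentation* sends flow along it until an arc reaches a bound or the deficit at one end becomes zero. The augmentation is *shortest* if no augmenting path ending at the same node $i$ has fewer arcs.

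The node $i$ may be chosen freely at every augmentation.

**Lemma 1.** *Let $(f,p)$ be a pair with $d_i>0$. There are a node $j$ with $d_j<0$ and a path from $j$ to $i$, of cost $b$ say, such that*
$$0\le b+p_i-p_j\le g(p)/w .$$

**Proof.** Let $X$ be the set of nodes from which $i$ can be reached by a path with $f_e<f_e^*$ on forward arcs and $f_e>f_e^*$ on backward arcs. Arcs entering $X$ have $f_e\ge f_e^*$, and arcs leaving $X$ have $f_e\le f_e^*$. Hence $\sum_{k\in X}d_k\le0$, and $X$ contains a node $j$ with $d_j<0$.

On the corresponding path, complementary slackness gives $r_e\ge0$ on forward arcs and $r_e\le0$ on backward arcs. Therefore $b+p_i-p_j$ is the sum of $|r_e|$ over the path. If $r_e\neq0$ on the path, then $g_e(r_e)=|f_e-f_e^*|\,|r_e|\ge w|r_e|$. The result follows from (1). □

**Proposition 1.** *Under Assumptions 1–3 the prototype algorithm makes only finitely many price changes. It terminates at an optimal pair if, in addition, either*

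(a) *all flow vectors are integer, or*

(b) *every step that leaves the prices unchanged consists of shortest augmentations.*

*In case (b) at most $n(m+1)$ consecutive steps leave the prices unchanged.*

**Proof.** After discarding finitely many steps we may suppose that $g$ never increases, so that $g\le G$ for a constant $G$. Put $R=\sum_e|a_e|+G/w$. By Lemma 1, the price of a node of positive deficit is always within $R$ of the price of a node in $N^-$.

Let $p^0,p^1,\dots$ be the successive price vectors, with a new index at each price change. Enlarge $F$ so that $0\in F=-F$. Let $F_k$ be the set of sums of an integer and $k$ elements of $F$. *A bounded interval contains only finitely many points of $F_k$.*

Fix $t$ and $k$. Iterating Assumption 2 gives, for each $s$ with $t\le s\le t+k$, a map $\pi_s$ from nodes to nodes such that $p_i^s-p^t_{\pi_s(i)}\in F_k$ for all $i$. For two such indices $s,s'$,

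$$\pi_s(i)=\pi_{s'}(i)\quad\Longrightarrow\quad p_i^s-p_i^{s'}\in F_{2k}. \tag{5}$$

*Steps with constant dual value.* We claim that there is an integer $J$ such that any sequence of consecutive steps with constant $q$ contains fewer than $J$ price changes.

All steps of such a sequence are adjustment steps, so neither $N^-$ nor the total absolute deficit grows. At most $n+2W/\varepsilon$ of the steps shrink $N^-$ or reduce the total absolute deficit by $\varepsilon$ or more. It therefore suffices to prove the claim for a sequence containing no such step. Then every price change is a PAS, by Assumption 3. The prices in $N^-$ are constant, by (4), and no other price rises.

Divide the price changes into blocks of $k=n^2+1$, ignoring a final incomplete block. Let $\eta$ be the least positive element of $F_{2k}$. For each change $p^s\to p^{s+1}$ in a block, choose a node $i_s$ whose price falls and whose deficit was positive just before the change. Define the maps $\pi_s$ from the start of the block. Two indices $s<s'$ give the same value of $(i_s,\pi_s(i_s))$. For their common node $i$, the difference $p_i^s-p_i^{s'}$ is positive, so by (5) it is at least $\eta$.

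Assign to the block the node $i$ and the number $p_i^s$. Numbers assigned with the same node are at least $\eta$ apart. Each lies within $R$ of one of the constant prices in $N^-$. There are thus at most $n^2(1+2R/\eta)$ blocks, which proves the claim.

*Progress of the dual value.* Suppose there are infinitely many price changes. By the claim, $g(p^{s+J})<g(p^s)$ for every $s$. Put $Q=2^mn^n$ and $k=QJ$, and take any $t$. Among the $Q+1$ indices $t,t+J,\dots,t+QJ$ there are two, $s<s'$, with the same map $\pi$ and the same set $\{e\mid r_e\ge0\}$. By (1),

$$0<g(p^s)-g(p^{s'})=\sum_e w_e\big(r_e(p^s)-r_e(p^{s'})\big),\qquad w_e\in\{f_e^*-l_e,\ f_e^*-c_e\}. \tag{6}$$

By (5), each difference $r_e(p^s)-r_e(p^{s'})$ lies in $F_{4k}$. If $w_e\ne0$, both reduced costs are at most $G/w$ in absolute value. The sum in (6) therefore belongs to a finite set that does not depend on $t$. It follows that $g(p^t)-g(p^{t+k})$ is bounded below by a positive constant. This contradicts $g\ge0$.

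*Steps with constant prices.* A step that leaves the prices unchanged is a FAS. In case (a) it reduces the total absolute deficit by a positive integer, so the algorithm terminates.

For case (b) we use the argument of [5]. While the prices are fixed, represent each balanced arc $e=(u,v)$ by a link $u\to v$ if $f_e<c_e$ and a link $v\to u$ if $f_e>l_e$. Let $h(v)$ be the least number of links needed to reach $v$ from $N^-$. Along the path of a shortest augmentation, $h$ increases by one on each link. The augmentation creates only reversals of these links and does not enlarge $N^-$. So no $h(v)$ decreases.

At most $n$ augmentations make a deficit zero. Every other augmentation removes a link $u\to v$, at a time when $h(u)\le n-2$. Before that link is removed again its reversal must be used, so $h(u)$ has grown by at least two. Each of the $2m$ possible links is thus removed at most $n/2$ times. This gives the bound $n(m+1)$, and termination follows. □

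## 3. Implementation of the steps

Assumption 2 holds whenever, after each step, every node $i$ is joined by a path of balanced arcs to a node $j$ whose price did not change. Indeed $\bar p_i-p_j$ is then the cost of that path, and we can take for $F$ the finite set of all path costs. Different nodes may move by different amounts. The following special case is enough for the procedures of [1]. We write $\chi_S$ for the indicator vector of a node set $S$.

**Definition 3.** Consider a price change $\bar p=p\pm\delta\chi_S$ of *length* $\delta>0$. Suppose that $S$ is connected by balanced arcs lying within $S$, and that some arc between $S$ and its complement is balanced at $\bar p$. The change is *elementary* if it is of one of two types.

*Type P.* The sign is minus and the step is a PAS.

*Type A.* The function $q$ increases strictly along the segment from $p$ to $\bar p$, and flows change only on arcs with an end in $S$.

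A step that meets both descriptions is counted as type P. In a type P step the nodes of $S$ have nonnegative deficit both before and after. Applying (2) to the new pair gives

$$g(y)\ge g(\bar p)\qquad\text{whenever }\bar p\le y\le p. \tag{7}$$

By convexity $g$ is nonincreasing along the step, although it may be constant. Thus *Assumptions 1–3 hold whenever all price changes are elementary.*

Apart from augmentations, the procedures of [1, Section 3] act as follows.

*Single node PAS.* The price of a node $i$ of positive deficit is lowered through one or more breakpoints, with $d_i$ kept nonnegative. It stops at a value where an incident arc is balanced. This is a type P step with $S=\{i\}$. (As the prototype algorithm requires, the procedure is used only when it returns a finite price.)

*Multiple node PAS.* A set $S$ is labeled by following balanced arcs from a node of positive deficit. Its prices are lowered until a previously unbalanced boundary arc becomes balanced. The labels form a spanning tree of $S$, so this is a type P step.

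*Ascent step procedure.* A set $S$ is grown along balanced arcs until the derivative of $q$ in the direction $-\chi_S$ is positive. Flows on balanced boundary arcs are reset, and the prices move to the first breakpoint. This is a type A step. The same is true of the version that starts from a negative deficit and raises prices. It remains true if the move is continued to the nearest maximizer of $q$ on the line.

Price increases that leave $q$ unchanged are not among these procedures. All of the procedures keep the flows integer when the bounds and the initial flow are integer. Proposition 1 now gives the following.

**Proposition 2.** *Let an algorithm combine augmentations and the three procedures above in any order. For arbitrary real data and any starting pair, it makes only finitely many price changes. It terminates at an optimal pair if the flow bounds and the initial flow are integer, or if all augmentations are shortest.*

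The single node FAS of [1] augments along single arcs, so its augmentations are shortest. So are those found by first-in first-out labeling from a node of positive deficit, if no eligible neighbor is omitted. In the remaining cases, one breadth-first search from the positive end of the path found supplies a shortest augmentation.

Some condition on the flows is needed, since the nonterminating maximum flow computation of [7] can be carried out at fixed prices. The next example, in the spirit of [10], shows that Assumption 2 cannot be omitted either, even if every step stops at the first breakpoint.

**Example 1.** Take nodes $0,1,\dots,4$ and let all costs be zero. Use arcs $(i,j)$ with bounds $[0,1]$ for $1\le i<j\le4$, and arcs $(0,i)$ with bounds $[-4,0]$ for $1\le i\le 4$. Keep $p_0=0$, and put zero flow on balanced arcs. While the other prices are positive, $d_0=-16$ and $d_i\ge1$ for $i\ge1$. Lowering the prices of any nonempty subset of $\{1,\dots,4\}$ is then both a PAS and an ascent step, and the flows are integer.

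Suppose the four prices are $x+\alpha,\ x,\ x,\ x-\beta$, with $\alpha,\beta>0$ and $\alpha/\beta$ irrational. Lower the first two by $\min\{\alpha,\beta\}$. If $\alpha<\beta$, next lower the first alone by $\alpha$. If $\alpha>\beta$, next lower all but the second by $\beta$. Each move stops at its first breakpoint. After reordering, the prices have the original form, with $(\alpha,\beta)$ replaced by $(\alpha,\beta-\alpha)$ or $(\alpha-\beta,\beta)$ respectively.

Starting from $x=10$, $\alpha=1$, $\beta=\sqrt2$, we obtain an infinite run of Euclid's algorithm. Its total length is at most $2(1+\sqrt2)$, so the four prices stay above $3$ and $q\le-48$. The optimal value is $0$.

## 4. Algorithms and bounds on the number of steps

We now consider any version of the prototype algorithm whose price changes are all elementary. This includes every algorithm of Proposition 2. Replacing the costs by the initial reduced costs, we may assume that *the initial prices are zero*. This does not alter the cost of any cycle.

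Let $P$ be the set of path costs, so that $0\in P=-P$, and put $D=\max P$. Let $\gamma$ be the least positive cost of a cycle, with $\gamma=\infty$ if there is none. Let $\sigma$ be the least positive value of $\sum_{i\in S}d_i$ over all node sets $S$ and all flow vectors with every $f_e\in\{l_e,c_e\}$. Define

$$\kappa=D/\gamma,\qquad \rho=W/\sigma\ge1 .$$

For integer costs $\kappa\le D$, and for integer flow bounds $\rho\le W$.

We regard a price change as a motion of $S$ at unit speed. Away from breakpoints, the derivative of $g$ is, up to sign, one of the sums that define $\sigma$. Hence $g$ falls at rate at least $\sigma$ during a type A step. Since $g(0)\le WD$,

$$\text{the type A steps have total length at most }\rho D. \tag{8}$$

**Proposition 3.** *Suppose all price changes are elementary, and let $T$ be their number.*

(a) $T=O\big(n^3\rho+n^5m\rho^2\kappa\log(nm\rho)\big)$, *with an absolute implied constant.*

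(b) *The same bound holds with $\rho$ replaced by $2m(2m)!$. In particular, on a fixed graph $T=O(1+\kappa)$, uniformly over all real data.*

(c) *If all price changes are of type P, then $T=O(n^3+n^4\kappa)$.*

If the other steps consist of shortest augmentations, Proposition 1 bounds the total number of steps by $T+(T+1)n(m+1)$.

The proof uses two lemmas. The first limits the number of consecutive short steps.

**Lemma 2.** *A sequence of consecutive price changes of total length $L<\gamma/n$ has at most $3n(n-1)\rho$ members. If all are of type P, it has at most $n(n-1)$.*

**Proof.** Let $E$ be the set of arcs that are balanced at some moment of the motion. At the start of the sequence $|r_e|\le L$ on $E$. Every cycle in $E$ therefore has cost at most $nL<\gamma$ in absolute value, and so has cost zero. Hence there is a vector $y$ with $r_e(y)=0$ on $E$. Put $x=p-y$.

The reduced costs outside $E$ keep their signs. Along the motion, $g(p)$ thus differs by a constant from a function

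$$H(x)=\sum_{e=(i,j)}H_e(x_j-x_i),$$

where $H_e(0)=0$ and $H_e$ is linear on each half-line, with slopes at most $c_e-l_e$ in absolute value.

During a step $x$ has a common value on $S$. At the end of the step, this value equals $x_k$ for some $k\notin S$. So after every step all coordinates of $x$ belong to the set $V$ of its initial coordinates, and $|V|\le n$.

Apply to all coordinates an increasing piecewise linear map that takes $V$ onto $\{0,1,\dots,|V|-1\}$. The derivative of $H$ in the direction $\pm\chi_S$ depends only on the order relations among the coordinates, and these are preserved. In the transformed motion, therefore, $H$ falls at rate at least $\sigma$ in type A steps and does not rise in type P steps. Moreover every step has length at least one, and $|H|\le(n-1)W$.

The transformed type A steps thus have total length at most $2(n-1)\rho$, and this also bounds their number. They raise the sum of the coordinates by at most $2(n-1)^2\rho$ in all. That sum stays in $[0,n(n-1)]$, and each type P step lowers it by at least one. The number of steps is therefore at most $n(n-1)(1+2\rho)$, and at most $n(n-1)$ if none is of type A. □

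It remains to bound the total length of the type P steps, which need not improve $q$. The difficulty is that each type A step may create new negative deficits, after which the prices can drift further down. The second lemma shows that type A steps cannot follow this drift far, however short they are.

**Lemma 3.** *There is an integer $K=O(nm\rho\log(nm\rho))$ such that, throughout every type A step, all nodes of $S$ have price at least $-KD$.*

**Proof.** *The largest optimal vector below $p$.* Form the residual graph of $f^*$. For $e=(i,j)$ it has a link $i\to j$ of cost $a_e$ if $f^*_e<c_e$, and a link $j\to i$ of cost $-a_e$ if $f^*_e>l_e$. It has no negative cycle. Let $\Delta_{ij}$ be the distance from $i$ to $j$ in this graph. Each finite $\Delta_{ij}$ belongs to $P$.

By (1), $g(y)=0$ if and only if $y_i\le y_j+\Delta_{ij}$ for all $i,j$. The optimal price vectors are thus closed under $\wedge$ and under addition of constants. The largest of them below $p$ is $z(p)$, where

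$$z_i(p)=\min_j\,(p_j+\Delta_{ij}).$$

Along a type P step $p(\tau)=p-\tau\chi_S$, $0\le\tau\le\delta$, we have

$$z(p(\tau))=z(p)\wedge p(\tau). \tag{9}$$

To see this, put $y=z(p)$. By (7), $g(y\vee\bar p)\ge g(\bar p)$, so (3) shows that $y\wedge\bar p$ is optimal. Then
$$y\wedge p(\tau)=y\wedge\big((y\wedge\bar p)+(\delta-\tau)\mathbf 1\big)$$
is optimal too. Any optimal vector below $p(\tau)$ is also below $y$, and (9) follows.

*A weighted gap.* We shall measure prices by a measure that is concentrated near one point and almost invariant under translation by path costs. The construction is a standard one for groups of subexponential growth. Put

$$\omega=\frac1{16n\rho},\qquad \alpha=\tfrac12\ln(1+\omega),\qquad \beta=\frac{\sigma}{4n}.$$

Then $1/(64n\rho)\le\alpha\le1/(32n\rho)$.

Let $P_k$ be the set of sums of $k$ elements of $P$, with $P_0=\{0\}$. Its elements lie in $[-kD,kD]$. They are integer combinations of the arc costs with coefficients in $[-k,k]$, so $|P_k|\le(2k+1)^m$. For $x\in\bigcup_kP_k$, let $k(x)$ be the least $k$ with $x\in P_k$.

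Given a real number $\theta$, let $\mu$ be the finite measure that puts mass $e^{-\alpha k(x)}$ at each point $\theta+x$. If $t\in P_2$, then $|k(x+t)-k(x)|\le2$. Consequently, for every interval $I$,

$$(1-\omega)\mu(I)\le\mu(I+t)\le(1+\omega)\mu(I)\qquad\forall t\in P_2. \tag{10}$$

Put $M(x)=\mu((-\infty,x])$ and define

$$\Psi(p)=\sum_{e=(i,j)}g_e\big(M(a_e+p_j)-M(p_i)\big)+\beta\sum_i\big(M(p_i)-M(z_i(p))\big)\ \ge0 .$$

*The weighted gap never rises.* Cut each price change into finitely many pieces with two properties. On each piece, every $z_i$ is attained by a fixed index $j$. In its interior, every $r_e$ and every $p_i-z_i$ has a constant sign, possibly zero. This subdivision does not depend on $\theta$.

Consider one piece and any node $s\in S$. Let $I$ be the interval swept by $p_s$, taken open below and closed above, and put $\nu=\mu(I)$. Since $S$ is connected by balanced arcs, $p_i-p_s\in P$ for all $i\in S$. Each argument of $M$ in $\Psi$ is therefore either constant or equal to $p_s+t$ for a fixed $t\in P_2$. In the second case, (10) shows that the value of $M$ moves in the direction of the step by an amount between $(1-\omega)\nu$ and $(1+\omega)\nu$.

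As $M$ is nondecreasing, $M(a_e+p_j)-M(p_i)$ is zero or has the sign of $r_e$. On the piece, $g_e$ thus multiplies both quantities by the same slope $w_e$, where $|w_e|\le c_e-l_e$. Let $\lambda$ be the derivative of $g$ on the piece. The first sum in $\Psi$ then changes by at most

$$\lambda\nu+2\omega W\nu=\lambda\nu+\beta\nu/2. \tag{11}$$

There are three cases.

(i) The step is of type A. Then $\lambda\le-\sigma$, and each term $M(p_i)-M(z_i)$ rises by at most $(1+\omega)\nu$. The change in $\Psi$ is at most

$$\big(-\sigma+\beta/2+n\beta(1+\omega)\big)\nu\le-\sigma\nu/2. \tag{12}$$

(ii) The step is of type P, and $p_i>z_i$ in the interior of the piece for some $i\in S$. By (9), the term $M(p_i)-M(z_i)$ falls by at least $(1-\omega)\nu\ge\nu/2$, and no other such term rises. Since $\lambda\le0$, (11) shows that $\Psi$ does not rise.

(iii) The step is of type P, and $p=z$ on $S$. By (9), $z$ moves with $p$ on $S$ and is fixed elsewhere, so the second sum is constant. An arc with no end in $S$ contributes a constant to the first sum. An arc within $S$ has $g_e(r_e(p))=g_e(r_e(z))=0$, so it contributes zero.

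For a boundary arc, regard $g_e$ as a convex function of the outside price minus the inside price. This argument increases at unit speed, and it is at least as large at $p$ as at $z$. At $z$ the function stays zero. By convexity its derivative at $p$ is nonnegative. These derivatives sum to $\lambda\le0$, so all of them vanish. Thus $w_e=0$ on every boundary arc, and $\Psi$ is constant.

*Conclusion.* Put $u=m/\alpha\ge64$ and $K=\lceil8u\ln u\rceil$. Suppose that during a type A step some $s\in S$ has price below $-KD$. On some piece, $p_s$ sweeps an interval $I$ containing a point $\theta<-KD$. Use this $\theta$ to define $\mu$. Then $\nu\ge1$ on that piece, and (12) gives $\Psi(0)\ge\sigma/2$.

At $p=0$ all arguments of $M$ lie in $[-D,D]$, so $\Psi(0)\le(W+\sigma/4)\,\mu([-D,D])$. Hence

$$\mu([-D,D])\ge\frac{2}{5\rho}.$$

On the other hand, $\theta+x\in[-D,D]$ forces $x>(K-1)D$, and so $k(x)\ge K$. For $k\ge K$ we have $k\ge2u\ln(2k+1)$, that is, $(2k+1)^m\le e^{\alpha k/2}$. Therefore

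$$\mu([-D,D])\le\sum_{k\ge K}e^{-\alpha k/2}\le\frac4\alpha\,u^{-4m}\le4\alpha^3<\frac2{5\rho},$$

a contradiction. □

**Proof of Proposition 3.** We first show that a node of negative deficit always has price at least $-(K+1)D$. This holds initially and is preserved by adjustment steps. After a type A step it holds on $S$, by Lemma 3. A node outside $S$ keeps its price, and its deficit changes only if the flow changes on an arc joining it to $S$. By complementary slackness, such an arc is balanced at some moment of the step. The node's price is then at least $-KD-D$, as required.

By Lemma 1, a node of positive deficit always has price at least $-(K+2)D$. The set $S$ of a type P step contains such a node and is connected by balanced arcs. So at the start of a step of either type, all prices in $S$ are at least $-B$, where $B=(K+3)D$.

It follows that a price that falls below $-B$ never changes again. Call a step *exceptional* if it takes a price below $-B$. There are at most $n$ such steps.

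The quantity $\sum_i\max\{p_i,-B\}$ starts at zero and is always at least $-nB$. Only type A steps can raise it, and by (8) they do so by at most $n\rho D$ in all. A nonexceptional type P step lowers it by at least the length of the step. The nonexceptional price changes therefore have total length at most

$$\Lambda=nB+(n+1)\rho D=O(nKD).$$

Divide any finite initial sequence of price changes into blocks. Close a block at an exceptional step, or as soon as its length reaches $\gamma/n$. There are at most $1+n+n\Lambda/\gamma$ blocks. Lemma 2 applies to each block with its last step removed, so a block has at most $3n^2\rho$ steps. Thus $T=O(n^3\rho+n^4\rho K\kappa)$, which is (a).

If there are no type A steps, we can take $K=0$ and $\Lambda=3nD$, and each block has at most $n^2$ steps. This gives (c).

For (b) we replace the bounds by integers with the same sign pattern, a device familiar from [8]. For each $b\in\{0,\pm1\}^{2m}$, impose on $x\in\mathbb R^{2m}$ the condition $b\cdot x\ge1$, $b\cdot x=0$ or $b\cdot x\le-1$, according to the sign of $b\cdot(l,c)$. The resulting polyhedron is nonempty and contains no line, so it has a vertex. By Cramer's rule, a positive multiple of this vertex is an integer vector $(l',c')$ with entries at most $(2m)!$ in absolute value.

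We have $l'\le c'$ and $l'\ne c'$. By Hoffman's theorem [7], feasibility means that for every node set, the lower bounds of the leaving arcs sum to at most the upper bounds of the entering arcs. So the new problem is feasible. Its parameter $\rho'$ is at most $2m(2m)!$.

The proofs of (8) and of Lemmas 2 and 3 use the bounds only through two properties of the price sequence: $g$ decreases strictly along type A steps, and (7) holds for type P steps. The first is a condition on the signs of derivatives in the directions $\pm\chi_S$. The second is equivalent to nonnegativity of the derivative at $\bar p$ in every direction $\chi_X$ with $X\subset S$. Indeed, a nonnegative direction is a nonnegative combination of the indicators of its level sets, and by (1) the directional derivative is additive over this combination.

All these derivatives are $\{0,\pm1\}$-combinations of the bounds, with coefficients determined by the prices and the direction. Both properties therefore hold for the new problem, and (8) and Lemmas 2 and 3 apply to the same price sequence with $\rho'$ in place of $\rho$. The argument for (a), with the original flows and deficits, now gives (b). □

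We do not claim that the dependence on $n$, $m$ and $\rho$ is the best possible. The linear dependence on $\kappa$ is, as the familiar price war between two nodes shows.

**Example 2.** Let $C\ge2$ be an integer. Take arcs $(0,1)$ and $(0,2)$ with cost $C$ and bounds $[-1,1]$, and arcs $(1,2)$ and $(2,1)$ with cost $1$ and bounds $[0,2]$. Then $\gamma=1$ and $\kappa=C+1$, while $n$, $m$ and $\rho$ do not depend on $C$.

Start from $p=0$ and $f=l$, so that $d_1=d_2=1$. Apply the single node PAS alternately at nodes 1 and 2. For $k\le C$, the $k$th step lowers the price of its node to $-k$. It stops there because the newly balanced arc from the other node has residual capacity $2$, which exceeds the deficit. No flow changes. The algorithm thus makes at least $\kappa-1$ elementary price changes.
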